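# Selective Decoding Delay for Unicast Composite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a composite relay network the channel index $\theta=(\theta_r,\theta_d)$ is drawn once. The destination knows $\theta$, the relays know $\theta_r$, and the source knows neither. The Selective Coding Strategy (SCS) of Behboodi and Piantanida lets each relay choose between decode-and-forward (DF) and compress-and-forward (CF), but it fixes in advance the part of the source signal on which relays can cooperate. We let each relay select its decoding delay as well, and obtain an error bound that contains theirs. For Gaussian networks with single-antenna nodes, one source code made of many equal-power layers emulates every multi-level DF/CF strategy with jointly Gaussian signals, with a rate loss that vanishes uniformly in $\theta$ as the number of layers grows. This gives the exact asymptotic error probability of physically degraded Gaussian networks under per-codeword power constraints, for any number of relays, any fading law and a degradation order that may depend on $\theta_r$. In a one-relay example, the SCS bound is arbitrarily close to one while the new bound is zero.

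## I. Introduction

Most coding theorems for relay networks descend from the DF and CF schemes of Cover and El Gamal [3]. Multi-level DF was developed in [4], [5], and it achieves the capacity of degraded networks, including Gaussian ones [6]. CF was extended to networks by Noisy Network Coding (NNC) [7]. Behboodi and Piantanida [1] mixed the two so that DF relays profit from the descriptions of CF relays, and a related mixture appears in [9]. Wu and Xie [8] improved the rate of [1] by arranging the DF relays in levels, while in [2] the DF relays also send descriptions. Schemes based on partial decoding are given in [10], [11].

When the source does not know the channel, its code cannot be matched to the relays. Oblivious DF for a relay near the source was studied in [12], [13], and compound relay channels in [14], [15]. For general composite networks, the best bounds we know are those of SCS [1], [2]. There the relays adapt to their channel state information (CSI), but the joint law of the source input and the cooperative signal is chosen once for all draws. In [2, Sec. I-B] it is argued that an uninformed source generally cannot use multi-level schemes without a loss.

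In this paper the source superimposes many layers that carry older and older messages. A relay with a strong channel decodes early and can then predict most of the source signal. A weaker relay decodes later and predicts less. The relays thereby choose both the decoding order and the split of the source power, while the source always does the same thing. We prove the following.

- For finite and Gaussian networks, we give an error bound that contains the two theorems of [1] and the rate of [8] (Theorem 1 and Proposition 1).
- For single-antenna Gaussian networks, the optimization over jointly Gaussian multi-level DF/CF strategies, including the source's part, can be done separately for each $\theta_r$ (Theorem 2).
- If such a network is physically degraded in an order determined by $\theta_r$, the resulting error probability is optimal under per-codeword power constraints, even among codes whose source knows $\theta_r$ (Theorem 3).
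- No fixed number of layers suffices in Theorem 1, even for one relay (Proposition 2).

We do not claim optimality for non-degraded networks, nor that our rate contains those of [10], [11].

Several tools are borrowed. Nested blocks with backward decoding are used as in [8], non-unique decoding of descriptions as in [7], and descriptions at DF relays as in [2]. The likelihood encoder is that of [18]. Relays that choose when to decode appear in dynamic DF [16], [17], where the choice sets the listening time. Here it sets the correlation with the source. Our converse is a composite version of the strong cutset converse of Fong and Tan [19].

The model is given in Section II and the results in Section III. Sections IV and V contain the proofs, and Section VI treats the example.

## II. Problem Definition

Let $\mathcal N=\{1,\dots,N\}$ be the set of relays. The source sends $X=X_0$, relay $k$ sends $X_k$ and receives $Z_k$, and the destination receives $Y=Z_{N+1}$. The network is memoryless with law $p_\theta(y,z_{\mathcal N}|x,x_{\mathcal N})$. The index $\theta=(\theta_r,\theta_d)$ is random and stays fixed during the transmission. The marginal channel to $Z_{\mathcal N}$ depends only on $\theta_r$. The case $\theta_r=\theta$ is allowed.

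The network is *finite* if its alphabets are finite. It is *Gaussian* if all inputs and outputs are complex scalars and

$$
(Z_1,\dots,Z_{N+1})^{T}=H_\theta\mathbf X+\mathbf E,\qquad \mathbf E\sim\mathcal{CN}(0,\Sigma_\theta),\quad \Sigma_\theta\succ0, \tag{1}
$$

where $\mathbf X=(X_0,\dots,X_N)^T$. In the Gaussian case a code of length $n$ must satisfy $\sum_{i\le n}|X_{k,i}|^2\le nP_k$ almost surely, with $P_k>0$ for $0\le k\le N$.

**Definition 1 (code and error probability).** A code of length $n$ for $M_n$ equiprobable messages consists of:

- an encoder that does not depend on $\theta$;
- strictly causal relay functions that may depend on $\theta_r$;
- a decoder that may depend on $\theta$.

For $r>0$, $\bar\epsilon(r)$ is the infimum of $\limsup_n\mathbb E_\theta[\Pr(\text{error}\mid\theta)]$ over code sequences with $\liminf_n\frac1n\log M_n\ge r$. The quantity $\bar\epsilon_{\rm CSI}(r)\le\bar\epsilon(r)$ is defined likewise, with an encoder that may depend on $\theta_r$.

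The function $\bar\epsilon$ is nondecreasing. Taking a diagonal sequence of codes whose rates increase to $r$ shows that

$$
\bar\epsilon(r)=\lim_{r'\uparrow r}\bar\epsilon(r'). \tag{2}
$$

Logarithms are in base 2. All spaces are standard Borel and all kernels are Borel in $\theta$, so the infima below are universally measurable.

## III. Composite Multiple Relay Networks

A *source law with $L$ layers* is a distribution $p(u_1,\dots,u_{L+1},x)$. The variable $U_{L+1}$ is a time-sharing variable known to all nodes. Given the source law, a *configuration* $c$ specifies the behavior of the relays. It consists of levels $\ell_k\in\{1,\dots,L+1\}$ and of the remaining kernels in

$$
p(u,x)\prod_{j=1}^{L+1}p(v_j|u_{\ge j},v_{>j})\prod_{k\in\mathcal N}p(x_k|w_{\ge\ell_k})\;p_\theta(y,z_{\mathcal N}|x,x_{\mathcal N})\prod_{k\in\mathcal N}p(\hat z_k|z_k,x_k,w_{\ge\ell_k}). \tag{3}
$$

Here $W_j=(U_j,V_j)$ and $W_{\ge j}=(W_j,\dots,W_{L+1})$. The $V_j$ are cooperative signals shared by the relays and not used by the source. A relay of level at most $L$ decodes the message, with a delay that grows with its level. A relay of level $L+1$ does not decode. Every relay may send a description $\hat Z_k$. We require

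$$\hat R_k:=I(Z_k;\hat Z_k|X_kW_{\ge\ell_k})<\infty$$

for every $\theta_r$, and in the Gaussian case $\mathbb E|X_k|^2<P_k$ for $0\le k\le N$.

Put $\ell_{N+1}=L+1$ and let $X_{N+1}$ be constant. The *decoders* are the destination $N+1$ and the relays with $\ell_k\le L$. For a decoder $d$ of level $\ell$ and $\mathcal S\subseteq\mathcal T\subseteq\mathcal N\setminus\{d\}$, write $\mathcal S^c=\mathcal T\setminus\mathcal S$ and

$$
\begin{aligned}
R_d(\mathcal T,\mathcal S)={}&I(W_{<\ell}XX_{\mathcal S};\hat Z_{\mathcal S^c}Z_d\,|\,W_{\ge\ell}X_dX_{\mathcal S^c})\\
&-I(Z_{\mathcal S};\hat Z_{\mathcal S}\,|\,W_{\ge1}XX_{\mathcal T}X_d\hat Z_{\mathcal S^c}Z_d).
\end{aligned} \tag{4}
$$

With $\mathcal T_{<\ell}=\{k\in\mathcal T:\ell_k<\ell\}$, define

$$
I_c(\theta)=\min_{d\text{ decoder}}\ \max_{\mathcal T\subseteq\mathcal N\setminus\{d\}}\ \min_{\mathcal T_{<\ell_d}\subseteq\mathcal S\subseteq\mathcal T}R_d(\mathcal T,\mathcal S). \tag{5}
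$$

A family of configurations is *regular* if it is a countable union of subfamilies, each parametrized by a Borel subset of a Euclidean space on which $c\mapsto I_c(\theta)$ is continuous for every $\theta$. When the network and the source law are finite, the family of all finite-alphabet configurations is regular.

**Theorem 1 (selective decoding delay).** *For a finite or Gaussian composite network, any source law and any regular family $\mathcal C$ of configurations,*

$$
\bar\epsilon(r)\le\mathbb E_{\theta_r}\Big[\inf_{c\in\mathcal C}\mathbb P\big(I_c(\theta)<r\,\big|\,\theta_r\big)\Big]. \tag{6}
$$

In particular, $I_c$ is achievable on a known channel. In the composite case the levels lie inside the expectation, and $L$ may be much larger than $N$.

**Proposition 1 (comparison).** *For finite networks, the bound (6), optimized with $L=1$, is at most the bound of [1, Thm. 2]. On a known channel, the supremum of $I_c$ is at least the rates of [1, Thm. 1] and [8, Thm. 2.2].*

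*Proof.* In [1, Thm. 2] the source fixes $p(q,x^{(1)}_{\mathcal N},x)$, and the relays select a CF set $\mathcal V$ and its distributions. Take $U_2=Q$, $U_1=X^{(1)}_{\mathcal N}$ and constant $V_j$. Give level 2 to the relays in $\mathcal V$. Give every other relay level 1, the input $X_k^{(1)}$ and a constant description. Restrict (5) to $\mathcal T\subseteq\mathcal V$.

At the destination, (4) equals the term $R_{\mathcal T}(\mathcal S,\theta)$ of [1], because the unused components of $U_1$ are independent of the other variables given $(X,X_{\mathcal N\setminus\mathcal V},Q)$. At a DF relay $k$, with the conditioning on $(U_1,Q)$ suppressed, the term of [1] is

$$
I(X;\hat Z_{\mathcal T}Z_k|X_{\mathcal T})+I(X_{\mathcal S};Z_k|X_{\mathcal S^c})-I(\hat Z_{\mathcal S};Z_{\mathcal S}|X_{\mathcal T}\hat Z_{\mathcal S^c}Z_k).
$$

By (3), its last mutual information equals

$$
I(\hat Z_{\mathcal S};X|X_{\mathcal T}\hat Z_{\mathcal S^c}Z_k)+I(\hat Z_{\mathcal S};Z_{\mathcal S}|XX_{\mathcal T}\hat Z_{\mathcal S^c}Z_k).
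$$

The chain rule then shows that (4) exceeds the term of [1] by $I(X_{\mathcal S};\hat Z_{\mathcal S^c}|X_{\mathcal S^c}Z_k)\ge0$. The same argument with $U_1=X_{\mathcal N\setminus\mathcal V}$ covers [1, Thm. 1].

For [8], let $U_j$ be the input of the $j$-th DF relay on the route, and give that relay level $j$. Restricting $\mathcal T$ to the CF relays turns (5) into [8, Eq. (21)]. ∎

With $U_1$ equal to the cloud center, the first argument also covers [2, Thm. 1] whenever each description depends on the cloud center only through the relay input.

Consider now Gaussian networks. A *Gaussian strategy* $\sigma$ consists of levels $\ell_k\in\{1,\dots,N+1\}$ and signals

$$
\mathbf X=\sum_{j=0}^N\xi_j+(0,\zeta_1,\dots,\zeta_N)^T,\qquad \hat Z_k=Z_k+\hat E_k. \tag{7}
$$

The variables $\xi_j\sim\mathcal{CN}(0,K_j)$, $\zeta_k\sim\mathcal{CN}(0,s_k)$ and $\hat E_k\sim\mathcal{CN}(0,q_k)$ are independent, with $K_j\succeq0$, $s_k\ge0$ and $q_k>0$. For a relay $k$, coordinate $k$ of $\xi_j$ vanishes when $j<\ell_k$. The powers satisfy $\mathbb E|X_k|^2\le P_k$. Let $J_\sigma(\theta)$ be (5) evaluated with $L=N$, $W_j=\xi_j$ for $1\le j\le N$, and $W_{N+1}$ constant.

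These strategies allow any DF set, any decoding order, any jointly Gaussian cooperation and any quantization levels. Used directly, $\sigma$ requires the source to know its power split $((K_j)_{00})_j$. The next theorem removes this requirement by using the single source law

$$
X=U_0+U_1+\dots+U_L,\qquad U_0,\dots,U_L\ \text{ i.i.d. }\ \mathcal{CN}\Big(0,\frac{P_0}{L+2}\Big), \tag{8}
$$

with $U_{L+1}$ constant.

**Theorem 2 (universal Gaussian source).** *Consider a Gaussian network (1) and let $L>N$. For every Gaussian strategy $\sigma$ there is a configuration $c$ for the source law (8) such that, for all $\theta$,*

$$
I_c(\theta)\ge J_\sigma(\theta)-\Delta_L,\qquad \Delta_L=(N+1)\log\frac{L+2}{L-N}. \tag{9}
$$

*Moreover,*

$$
\bar\epsilon(r)\le\mathbb E_{\theta_r}\Big[\inf_\sigma\mathbb P\big(J_\sigma(\theta)<r\,\big|\,\theta_r\big)\Big]. \tag{10}
$$

In contrast to [1, Thm. 2], no optimization remains outside the expectation in (10).

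To state when (10) is tight, let $\mathcal K=\{K\succeq0:K_{kk}\le P_k,\ 0\le k\le N\}$. For $\mathbf X\sim\mathcal{CN}(0,K)$ put

$$
C(K,\theta)=\min_{\{0\}\subseteq\Omega\subseteq\{0,\dots,N\}}I(X_\Omega;Z_{\mathcal N\setminus\Omega}Y|X_{\mathcal N\setminus\Omega}).
$$

The network is *physically degraded* if there is a permutation $\pi$ of $\mathcal N$, depending only on $\theta_r$, with the following property. For each $j\le N$, the law of $(Z_{\pi(j+1)},\dots,Z_{\pi(N)},Y)$ given $Z_{\pi(j)}$ and the inputs depends on the inputs only through $X_{\pi(j)},\dots,X_{\pi(N)}$. With $\pi(N+1)=N+1$, this holds for instance if each $Z_{\pi(j+1)}$ is a linear combination of $Z_{\pi(j)},X_{\pi(j)},\dots,X_{\pi(N)}$ plus independent noise.

**Theorem 3 (degraded Gaussian networks).** *For a physically degraded Gaussian composite network, any law of $\theta$ and any $r>0$,*

$$
\bar\epsilon(r)=\bar\epsilon_{\rm CSI}(r)=\mathbb E_{\theta_r}\Big[\inf_{K\in\mathcal K}\mathbb P\big(C(K,\theta)<r\,\big|\,\theta_r\big)\Big]. \tag{11}
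$$

If $\theta_r=\theta$, this is the probability that the capacity $\max_{K\in\mathcal K}C(K,\theta)$ of the drawn network is below $r$.

## IV. Proof of Theorem 1

Let $\epsilon^*$ be the right side of (6). Fix $0<r_1<R<r_2<r$ and $\varepsilon>0$. By (2), it suffices to show that $\bar\epsilon(r_1)\le\epsilon^*+2\varepsilon$.

By Fatou's lemma, $c\mapsto\mathbb P(I_c(\theta)>r_2|\theta_r)$ is lower semicontinuous on each subfamily of $\mathcal C$. Its supremum can therefore be taken over a countable dense set that does not depend on $\theta_r$. By monotone convergence, a finite subset comes within $\varepsilon$ on average. Hence there is a measurable map $\theta_r\mapsto c(\theta_r)$ with finitely many values such that

$$\mathbb P\big(I_{c(\theta_r)}(\theta)\le r_2\big)\le\epsilon^*+\varepsilon.$$

The relays use the configuration $c(\theta_r)$. Choose $\rho$ with $\mathbb P(\sum_k\hat R_k>\rho)\le\varepsilon$. Call $\theta$ *good* if $I_{c(\theta_r)}(\theta)>r_2$ and $\sum_k\hat R_k\le\rho$. Choose $\eta>0$ and an integer $B\ge2$ such that

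$$
R(1-1/B)^L>r_1,\qquad R+(2N+1)\eta+\frac{\rho+2N\eta}{B}<r_2. \tag{12}
$$

A block consists of $n$ channel uses. An *epoch of order 1* consists of $B$ blocks and carries a message from a set $\mathcal M_1$ of size $\lfloor2^{nBR}\rfloor$. An *epoch of order $j+1$* consists of $B$ epochs of order $j$ and carries a message

$$(m_1,\dots,m_{B-1})\in\mathcal M_{j+1}:=\mathcal M_j^{B-1}.$$

Its $b$-th sub-epoch carries $m_b$, and $m_0$ and $m_B$ are fixed dummy values. The transmission is one epoch of order $L+1$, so its rate tends to $R(1-1/B)^L$. Other code lengths are obtained by padding.

Each block $t$ has labels $a_0(t),\dots,a_{L+1}(t)$:

- $a_0(t)$ is the message of the order-1 epoch containing $t$;
- for $1\le j\le L$, if $t$ lies in the $b$-th sub-epoch of its epoch of order $j+1$, then $a_j(t)$ is the component $m_{b-1}$ of that epoch;
- $a_{L+1}(t)$ is constant.

*Code generation:* The codebooks of different blocks are independent. In each block, words are drawn symbol by symbol, conditionally independently given the words on which they are superimposed.

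(i) For $j=L+1,\dots,1$ and each $a_{\ge j}$, draw $\underline u_j(a_{\ge j})$ from $p(u_j|u_{>j})$. Then draw $\underline x(a_{\ge0})$ from $p(x|u)$. This is the source codebook, and it does not depend on $\theta$.

(ii) For $j=L+1,\dots,1$ and each $a_{\ge j}$, draw $\underline v_j(a_{\ge j})$ from $p(v_j|u_{\ge j},v_{>j})$.

(iii) Let $\hat M_k=\lceil2^{n(\hat R_k+\eta)}\rceil$. For each $a_{\ge\ell_k}$ and each $l'\le\hat M_k$, draw $\underline x_k(a_{\ge\ell_k},l')$ from $p(x_k|w_{\ge\ell_k})$. On top of it draw $\underline{\hat z}_k(a_{\ge\ell_k},l',l)$, $l\le\hat M_k$, from the marginal $p(\hat z_k|x_k,w_{\ge\ell_k})$ of (3).

Steps (ii) and (iii) depend on $\theta$ only through $\theta_r$.

*Encoding part:*

(i) In block $t$ the source sends $\underline x(a_{\ge0}(t))$.

(ii) A decoder of level $\ell$ decodes the message of each order-$\ell$ epoch when that epoch ends. For $j\ge\ell$, the label $a_j(t)$ is either fixed or the message of a completed epoch of order $j$. In the absence of errors, the node therefore knows $a_{\ge\ell}(t)$ before block $t$. Relay $k$ sends $\underline x_k(a_{\ge\ell_k}(t),l_{k,t-1})$, with $l_{k,0}=1$.

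(iii) After block $t$, relay $k$ looks at the $\hat M_k$ descriptions superimposed on the word it sent. It picks $l_{k,t}=l$ with probability proportional to

$$
\lambda_l=\prod_{i=1}^n\frac{p(\hat z_{k,i}(l)\,|\,z_{k,i},x_{k,i},w_{\ge\ell_k,i})}{p(\hat z_{k,i}(l)\,|\,x_{k,i},w_{\ge\ell_k,i})},
$$

and uniformly if all $\lambda_l$ vanish. Such ratios denote Radon–Nikodym derivatives.

(iv) In the Gaussian case, a word that violates the power constraint is replaced by zeros.

*Decoding part:* Fix a decoder $d$ of level $\ell$ and a set $\mathcal T$ attaining its maximum in (5). If $d$ is a relay, this set and the tests below depend only on $\theta_r$.

(i) If $\ell=1$, the *window* is the current order-1 epoch and the unknown label is $a_0$. If $\ell\ge2$, the decoder takes the sub-epochs $b=B,B-1,\dots,2$ of the current order-$\ell$ epoch as successive windows. In window $b$ it already knows $m_b$, which determines $a_0,\dots,a_{\ell-2}$, and it looks for $a_{\ell-1}=m_{b-1}$. In both cases the window has $\kappa\ge B$ blocks. The only unknown label, $a_{\ell-1}$, is constant on the window and takes at most $2^{n\kappa R}$ values.

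(ii) For $\mathcal T_{<\ell}\subseteq\mathcal S\subseteq\mathcal T$, put

$$
A_{\mathcal S}=(W_{<\ell},X,X_{\mathcal S},\hat Z_{\mathcal S}),\qquad \bar A_{\mathcal S}=(W_{\ge\ell},X_d,Z_d,X_{\mathcal S^c},\hat Z_{\mathcal S^c}),
$$

$$
\tilde P_{\mathcal S}=p(w_{<\ell},x|w_{\ge\ell})\prod_{k\in\mathcal S}p(x_k,\hat z_k|w_{\ge\ell_k}),\qquad \imath_{\mathcal S}=\log\frac{dP_{A_{\mathcal S}|\bar A_{\mathcal S}}}{d\tilde P_{\mathcal S}}.
$$

We claim that

$$
\mathbb E\,\imath_{\mathcal S}=R_d(\mathcal T,\mathcal S)+\sum_{k\in\mathcal S}\hat R_k<\infty. \tag{13}
$$

Apply the chain rule for relative entropy, first to $(W_{<\ell},X,X_{\mathcal S})$ and then to $\hat Z_{\mathcal S}$. The inputs $X_d$ and $X_{\mathcal S^c}$ are generated from $W_{\ge\ell}$ alone. The first part is therefore the first mutual information in (4), which is finite because the alphabets or the powers are finite.

Given $Z_{\mathcal S}$ and the conditioning variables of the second term of (4), the law of $\hat Z_{\mathcal S}$ is $\prod_{k\in\mathcal S}p(\hat z_k|z_k,x_k,w_{\ge\ell_k})$. So the second part and the second mutual information in (4) add up to $\sum_{k\in\mathcal S}\hat R_k$. This proves (13), and it shows that $\imath_{\mathcal S}$ is well defined and integrable.

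(iii) A value of $a_{\ell-1}$ is *accepted* if there are indices $l'_{k,t}$, for $k\in\mathcal T$ and $t$ in the window or just before it, such that the corresponding words, with the decoder's own input and output, satisfy

$$
\sum_{i=1}^n\imath_{\mathcal S,i}>n(\mathbb E\,\imath_{\mathcal S}-\eta) \tag{14}
$$

in every block of the window and for every $\mathcal S$ in (ii). The decoder outputs the accepted value if there is exactly one, and a fixed value otherwise.

*Error analysis:* Fix a good $\theta$ and a message. Consider the system in which every node is given the labels it is supposed to know and no word is replaced by zeros. It agrees with the actual system until the first decoding error or power violation, so it suffices to bound these events in it. In every block of this system the transmitted words and the outputs are i.i.d. according to (3), because the codebook of the block is independent of the past. Power violations thus have vanishing probability.

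(i) We first simplify the choice of $l_{k,t}$. Given the transmitted words and the outputs, the list of descriptions and the chosen index $l$ have density $\lambda_l/\sum_{l''}\lambda_{l''}$ with respect to the law of an i.i.d. list. Replace this density by $\lambda_l/\hat M_k$. Under the new law the index is uniform, the chosen word is drawn from $p(\hat z_k|z_k,x_k,w_{\ge\ell_k})$, and the other words keep their generating law.

The average total variation distance between the two laws is $\frac12\mathbb E|1-\hat M_k^{-1}\sum_l\lambda_l|$. Split each $\lambda_l$ according to whether it exceeds $2^{n(\hat R_k+\eta/2)}$. Bounding the small parts by their variance and the large parts by their mean gives

$$
\mathbb E\Big|1-\frac1{\hat M_k}\sum_l\lambda_l\Big|\le2^{-n\eta/4}+2\Pr\big(\log\lambda>n(\hat R_k+\eta/2)\big).
$$

The last probability is under the product of (3), and it vanishes by the law of large numbers. There are only $NB^{L+1}$ choices of an index, so replacing all of them in turn changes every probability by $o(1)$.

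In the modified system, condition on all the true indices $l_{k,t}$. The blocks are then independent. In each block the words in use, including the descriptions, and the outputs are i.i.d. according to (3). Every other word follows its generating law given the words on which it is superimposed.

(ii) By the law of large numbers, the true label with the true indices satisfies (14) with probability tending to one.

(iii) Fix a wrong label and indices $l'$. For each block $t$ of the window put

$$
\mathcal S_t=\mathcal T_{<\ell}\cup\{k\in\mathcal T:l'_{k,t-1}\ne l_{k,t-1}\}.
$$

Each candidate word in $A_{\mathcal S_t}$ is indexed by the wrong label or by a wrong $l'_{k,t-1}$. Hence none of them is in use, and no candidate word in $\bar A_{\mathcal S_t}$ is superimposed on any of them. Given the sequences in $\bar A_{\mathcal S_t}$, they therefore have the product law $\tilde P_{\mathcal S_t}$. By Markov's inequality, block $t$ passes (14) with probability at most $2^{-n(\mathbb E\imath_{\mathcal S_t}-\eta)}$.

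At most $\prod_{k\in\mathcal S}\hat M_k$ choices of $(l'_{k,t-1})_{k\in\mathcal T}$ give $\mathcal S_t=\mathcal S$. The indices chosen after the last block of the window contribute a further factor of at most $\prod_k\hat M_k$. For large $n$ we have $\hat M_k\le2^{n(\hat R_k+2\eta)}$. By (13) and $R_d(\mathcal T,\mathcal S)>r_2$, the probability that some wrong label is accepted is at most

$$
2^{n\kappa R}\,2^{n(\rho+2N\eta)}\Big(2^N\,2^{-n(r_2-(2N+1)\eta)}\Big)^{\kappa}.
$$

This vanishes by (12), since $\kappa\ge B$.

The number of windows does not depend on $n$, so the error probability vanishes for every good $\theta$. By dominated convergence, its average over $\theta$ is at most $\epsilon^*+2\varepsilon+o(1)$. Finally, all random choices in the code can be generated measurably from one seed independent of $\theta$, with the source codebook a function of the seed alone. Fixing a suitable seed gives a deterministic code as in Definition 1. ∎

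## V. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We round the source powers of $\sigma$ to whole numbers of layers, and then realize the rounded strategy on top of (8).

(i) Fix $d,\mathcal T,\mathcal S$ as in (5). Put $\mathcal O=\mathcal S^c\cup\{d\}$ and

$$
\Gamma=\sum_{j<\ell_d}K_j+\operatorname{diag}(s_k:k\in\mathcal S),
$$

$$
\Phi=\Sigma_\theta+H_\theta\operatorname{diag}\big(s_k:k\in\mathcal N\setminus(\mathcal T\cup\{d\})\big)H_\theta^\dagger+\operatorname{diag}(q_k:k\in\mathcal T).
$$

Unlisted diagonal entries are zero, and a set in a subscript denotes a principal submatrix. The two mutual informations in (4) are

$$\log\frac{\det(\Phi+H_\theta\Gamma H_\theta^\dagger)_{\mathcal O}}{\det\Phi_{\mathcal O}}\qquad\text{and}\qquad\log\frac{\det\Phi_{\mathcal T\cup\{d\}}}{\det\Phi_{\mathcal O}\prod_{k\in\mathcal S}q_k}.$$

Therefore

$$
R_d(\mathcal T,\mathcal S)=\log\det(\Phi+H_\theta\Gamma H_\theta^\dagger)_{\mathcal O}-\log\det\Phi_{\mathcal T\cup\{d\}}+\sum_{k\in\mathcal S}\log q_k. \tag{15}
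$$

In particular, for fixed levels, $J_\sigma(\theta)$ is continuous in $(K_j,s_k,q_k)$.

(ii) Put $\beta=(L-N)/(L+2)$ and $\nu=P_0/(L+2)$. Since

$$
\sum_{j=0}^N\big(\lfloor\beta(K_j)_{00}/\nu\rfloor+1\big)\le\beta(L+2)+N+1=L+1,
$$

there are integers $\mu_j\ge1$ with $\mu_j\nu\ge\beta(K_j)_{00}$ and $\sum_j\mu_j=L+1$. Let $e_0$ be the unit vector of the source coordinate. Define $\sigma'$ with the same levels and the same $q_k$ as $\sigma$, and with

$$
K_j'=\beta K_j+\big(\mu_j\nu-\beta(K_j)_{00}\big)e_0e_0^\dagger,\qquad s_k'=\beta s_k.
$$

All power constraints now hold strictly. Moreover $\beta\Phi\preceq\Phi'\preceq\Phi$ and $\Gamma'\succeq\beta\Gamma$. As $|\mathcal O|\le N+1$, formula (15) gives, for every $\theta$,

$$J_{\sigma'}(\theta)\ge J_\sigma(\theta)+(N+1)\log\beta=J_\sigma(\theta)-\Delta_L.$$

(iii) Let $b_0=0$ and $b_{j+1}=b_j+\mu_j$, so that $b_{N+1}=L+1$. Group $j$ consists of the $U_i$ in (8) with $b_j\le i<b_{j+1}$. Its sum $\bar U_j$ has variance $\mu_j\nu=(K_j')_{00}$. Put $\xi_0=\bar U_0e_0$ and, for $1\le j\le N$,

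$$
\xi_j=\frac{K_j'e_0}{\mu_j\nu}\,\bar U_j+V_{b_j},\qquad V_{b_j}\sim\mathcal{CN}\Big(0,\ K_j'-\frac{K_j'e_0e_0^\dagger K_j'}{\mu_j\nu}\Big).
$$

The $V_{b_j}$ are independent of each other and of the $U_i$, and all other $V_i$ are constant. The covariance of $V_{b_j}$ is a Schur complement, hence positive semidefinite, and its row 0 vanishes. Thus the $\xi_j$ are independent with covariances $K_j'$, and their source coordinates $\bar U_j$ add up to the input $X$ of (8).

Give relay $k$ the level $b_{\ell_k}$, the input $\sum_{j\ge\ell_k}(\xi_j)_k+\zeta_k$ with $\zeta_k\sim\mathcal{CN}(0,s_k')$, and the description in (7). This is a configuration $c$ for (8), and the levels keep their order.

The variables attached to group $j$ are equivalent to $\xi_j$ together with the deviations $U_i-\bar U_j/\mu_j$. These deviations are independent across groups, and independent of all the $\xi_j$, inputs, outputs and descriptions. They can therefore be deleted from (4). So $I_c=J_{\sigma'}$, which proves (9).

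(iv) The configurations built in (iii) from all admissible $(\mu_j,K_j',s_k',q_k)$ and levels form a regular family, by (i). Theorem 1 and (9) give

$$
\bar\epsilon(r-\Delta_L)\le\mathbb E_{\theta_r}\big[\inf_\sigma\mathbb P(J_\sigma(\theta)<r|\theta_r)\big]
$$

whenever $\Delta_L<r$. Letting $L\to\infty$ and using (2) proves (10). ∎

*Proof of Theorem 3, achievability.* Fix $\theta_r$, and hence $\pi$. For $K\in\mathcal K$ and $\mathbf X\sim\mathcal{CN}(0,K)$, put $\xi_0=\mathbf X-\mathbb E[\mathbf X|X_{\mathcal N}]$ and

$$
\xi_j=\mathbb E[\mathbf X|X_{\pi(j)},\dots,X_{\pi(N)}]-\mathbb E[\mathbf X|X_{\pi(j+1)},\dots,X_{\pi(N)}],\qquad1\le j\le N.
$$

These vectors are independent, and $\xi_j$ vanishes on the coordinates $\pi(i)$ with $i>j$. With $\ell_{\pi(j)}=j$, $s_k=0$ and $q_k=1$, they define a Gaussian strategy $\sigma$.

Let $\Omega_j=\{0,\pi(1),\dots,\pi(j-1)\}$. The variables $\xi_{\ge j}$ and $X_{\mathcal N\setminus\Omega_j}$ determine each other. Hence, for $1\le j\le N+1$,

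$$
R_{\pi(j)}(\emptyset,\emptyset)=I(X_{\Omega_j};Z_{\pi(j)}|X_{\mathcal N\setminus\Omega_j})=I(X_{\Omega_j};Z_{\mathcal N\setminus\Omega_j}Y|X_{\mathcal N\setminus\Omega_j}),
$$

where the second equality follows from degradedness. So $J_\sigma(\theta)\ge C(K,\theta)$ for every $\theta_d$. By (10), $\bar\epsilon(r)$ is at most the right side of (11).

*Proof of Theorem 3, converse.* This part does not use degradedness.

(i) Fix $\theta$. For a cut $\Omega$, let $\mathcal O=\{1,\dots,N+1\}\setminus\Omega$, and let $H_{\mathcal O}$ and $\Sigma_{\mathcal O}$ be the gain matrix and noise covariance of these outputs. An *auxiliary channel* for $\Omega$ is

$$\tilde p(z_{\mathcal O}|x_{\mathcal N\setminus\Omega})=\mathcal{CN}(Ax_{\mathcal N\setminus\Omega},\Lambda),\qquad\Lambda\succ0.$$

Define $G$ by $G\mathbf x=H_{\mathcal O}\mathbf x-Ax_{\mathcal N\setminus\Omega}$. For inputs with second-moment matrix $K$, the mean relative entropy between the true and the auxiliary channel is

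$$
f(K)=\log\frac{\det\Lambda}{\det\Sigma_{\mathcal O}}+\Big(\operatorname{tr}\big[\Lambda^{-1}(\Sigma_{\mathcal O}+GKG^\dagger)\big]-|\mathcal O|\Big)\log e.
$$

This is minimized by the conditional law of $Z_{\mathcal O}$ given $X_{\mathcal N\setminus\Omega}$ under Gaussian inputs, so $C(K,\theta)=\min_{\Omega,A,\Lambda}f(K)$. Each $f$ is affine and nondecreasing in $K$. Hence $C(\cdot,\theta)$ is concave, nondecreasing and upper semicontinuous, and it is continuous on $\{K\succ0\}$. The log-determinant formula for each cut also gives

$$C(aK,\theta)\le C(K,\theta)+(N+1)\log a\qquad(a\ge1).$$

Fix $\delta>0$ and $\alpha\in(0,1)$ with $-(N+1)\log(1-\alpha)\le\delta$. Put

$$K^\alpha=(1-\alpha)K+\alpha\operatorname{diag}(P_0,\dots,P_N).$$

For $K\in\mathcal K$, the matrix $K^\alpha$ is positive definite and lies in $\mathcal K$. Since $K\preceq K^\alpha/(1-\alpha)$, we have $C(K,\theta)\le C(K^\alpha,\theta)+\delta$. The set

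$$
\mathcal K_\theta=\{K\in\mathcal K:C(K^\alpha,\theta)\le r-5\delta\}
$$

is compact, and it is covered by the open sets $\{f<r-3\delta\}$. Finitely many of them suffice.

(ii) Take a sequence of codes with $\liminf\frac1n\log M_n\ge r$, whose encoders may depend on $\theta_r$. Let $\hat K=\frac1n\sum_i\mathbf X_i\mathbf X_i^\dagger$, which lies in $\mathcal K$. For one of the finitely many auxiliary channels, put

$$
\imath=\sum_{i=1}^n\log\frac{p_\theta(Z_{\mathcal O,i}|\mathbf X_i)}{\tilde p(Z_{\mathcal O,i}|X_{\mathcal N\setminus\Omega,i})}.
$$

Given the past and $\mathbf X_i$, the $i$-th term has mean $f(\mathbf X_i\mathbf X_i^\dagger)$ and variance at most a constant times $1+\|\mathbf X_i\|^2$. Thus $\imath-nf(\hat K)$ is a sum of martingale differences, and its variance is $O(n)$ by the power constraints. Consequently

$$
\Pr\big(f(\hat K)<r-3\delta,\ \imath>n(r-2\delta)\,\big|\,\theta\big)\to0. \tag{16}
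$$

Now run the same code on a modified network, in which $Z_{\mathcal O}$ is drawn from $\tilde p$ and the other outputs are drawn from their true conditional law given $(\mathbf X,Z_{\mathcal O})$. The inputs $X_{\mathcal N\setminus\Omega}$ are functions of the past of $Z_{\mathcal O}$. So in the modified network $Z_{\mathcal O}^n$, which includes $Y^n$, is independent of the message, and decoding succeeds with probability at most $1/M_n$. The likelihood ratio between the two networks is $2^{\imath}$. In the true network, therefore,

$$
\Pr\big(\text{success},\ \imath\le n(r-2\delta)\,\big|\,\theta\big)\le2^{n(r-2\delta)}/M_n\to0. \tag{17}
$$

By (16), (17) and the finite cover, $\Pr(\text{success},\hat K\in\mathcal K_\theta\mid\theta)\to0$ for every $\theta$.

(iii) The law of the inputs depends on $\theta$ only through $\theta_r$, so $\hat K$ is independent of $\theta$ given $\theta_r$. Define

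$$F(s|\theta_r)=\inf_{K\in\mathcal K}\mathbb P(C(K,\theta)\le s|\theta_r).$$

By (ii) and dominated convergence, the average error probability is at least

$$
\Pr(\hat K\in\mathcal K_\theta)-o(1)\ge\mathbb E_{\theta_r}F(r-5\delta|\theta_r)-o(1).
$$

It remains to let $\delta\downarrow0$. Fix $\theta_r$, take $s_m\uparrow r$, and choose $K_m$ attaining $F(s_m|\theta_r)$ to within $1/m$. Pass to a subsequence with $K_m\to K\in\mathcal K$. If $C(K,\theta)<r$, upper semicontinuity gives $C(K_m,\theta)\le s_m$ for all large $m$. By Fatou's lemma,

$$\lim_mF(s_m|\theta_r)\ge\mathbb P(C(K,\theta)<r|\theta_r).$$

Monotone convergence now shows that $\bar\epsilon_{\rm CSI}(r)$ is at least the right side of (11). Together with $\bar\epsilon_{\rm CSI}\le\bar\epsilon$ and the achievability part, this proves (11). ∎

## VI. A Gaussian Slow-Fading Relay Channel

Take $N=1$, $P_0=P_1=1$, $r=1$ and $0<\delta<1$. Let $\theta=\theta_r=\tau$ be uniform on $(0,1)$, and let

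$$
Z_1=hX+E_1,\qquad Y=g(X+X_1)+E_2,
$$

with positive gains given by

$$
h^2=\frac{1+\delta}{\tau},\qquad g^2=\frac{1+\delta}{2+2\sqrt{1-\tau}}.
$$

The noises have unit variance. They may be independent, or they may have correlation $g/h$, in which case the channel is physically degraded. The relay can read $\tau$ from its incoming gain $h$.

**Proposition 2 (number of layers).** *In both versions of this channel the following hold.*

*(a) $\bar\epsilon(1)=0$, and Theorem 1 gives this value with the source law (8) as soon as $L\ge1+15/\delta$.*

*(b) For every source law with $L$ layers, Gaussian or not, the bound (6) is at least $1-5L\delta-\delta^2$.*

*Proof.* (a) Let the relay decode. Take $X_1\sim\mathcal{CN}(0,1)$, and let $X$ be $\sqrt{1-\tau}\,X_1$ plus an independent $\mathcal{CN}(0,\tau)$ variable. Then

$$I(X;Z_1|X_1)=I(XX_1;Y)=\log(2+\delta),$$

so $J_\sigma\ge\log(2+\delta)$. For $L\ge1+15/\delta$ we have $\Delta_L\le2\log(1+\delta/5)\le\log(1+\delta/2)$. By (9), every $\tau$ has a configuration with $I_c\ge1$.

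(b) Put $D_j=\mathbb E|X-\mathbb E[X|U_{\ge j}]|^2\in[0,1]$. These numbers do not depend on $\tau$. Taking $\mathcal S=\mathcal T$ at the destination gives, for every configuration,

$$
I_c\le I(XX_1;Y|W_{L+1}). \tag{18}
$$

Suppose that the relay has level $j\le L$. Its own decoding constraint gives

$$
I_c\le I(X;Z_1|W_{\ge j}X_1)\le\log(1+h^2D_j). \tag{19}
$$

The inputs $X$ and $X_1$ are independent given $U_{\ge j}$, so $|\mathbb E XX_1^*|\le\sqrt{1-D_j}$ by the Cauchy–Schwarz inequality. Hence (18) gives

$$I_c\le\log\Big(1+g^2\big(2+2\sqrt{1-D_j}\big)\Big).$$

Thus $I_c\ge1$ requires

$$
\tau\le(1+\delta)D_j\qquad\text{and}\qquad\sqrt{1-\tau}-\sqrt{1-D_j}\le2\delta.
$$

These conditions confine $\tau$ to the interval $[D_j-4\delta,\,D_j+\delta]$.

If the relay has level $L+1$, the inputs are independent given $W_{L+1}$. Then (18) gives $I_c\le\log(1+2g^2)$, and $I_c\ge1$ requires $\tau\ge1-\delta^2$. The union of these $L+1$ intervals has probability at most $5L\delta+\delta^2$. ∎

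For one relay, the rates of [1, Thms. 1 and 2], [2, Thm. 1] and [8, Thm. 2.2] satisfy (18) and (19) with $L=1$. With an uninformed source, their outage probability on this channel is therefore at least $1-6\delta$, whatever the input distributions and the DF/CF decision regions. The true error probability is zero. Within Theorem 1, a number of layers of order $1/\delta$ is necessary and sufficient to reach it.
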